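# Ridge-type Estimators of Covariance Matrix Compared with All Estimators: A Critical Sample Size in Non-normal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether shrinkage of the sample covariance matrix is optimal among all estimators when the data are not normal. The observations are $\boldsymbol\mu+F\mathbf u$, where $F$ is an unknown nonsingular $p\times p$ matrix, not necessarily symmetric, and the components of $\mathbf u$ are i.i.d. from a fixed law with finite fourth moment. The loss is the squared Frobenius norm and the sample size is $N\sim\alpha p$.

Over covariance matrices with bounded average eigenvalue, sphericity and operator norm, we prove that there is a critical ratio $\alpha_c>0$. The ridge-type estimator weighted by the sphericity statistic is asymptotically minimax for $\alpha<\alpha_c$, even against estimators that know the law, and is not for $\alpha>\alpha_c$. The critical ratio is infinite if and only if the law is normal. As $\alpha\to\infty$, the efficiency of the estimator tends to $2/(1+J)$, where $J$ is the Fisher information of the law.

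We also treat every nondegenerate limiting population spectrum with compact support in $(0,\infty)$. For sufficiently small $\alpha$, no estimator improves uniformly on the limiting risk of optimal nonlinear shrinkage.

*Key words and phrases:* Covariance matrix, high dimension, independent components, minimaxity, non-normal distribution, phase transition, ridge-type estimator.

## 1 Introduction

Discriminant analysis, Mahalanobis distances and generalized least squares all need a well-conditioned estimate of a covariance matrix $\Sigma$. In high dimension this is usually obtained by shrinking the eigenvalues of the sample covariance matrix. Linear rules were developed by Haff (1980), Ledoit and Wolf (2004) and Fisher and Sun (2011), and nonlinear rules by Ledoit and Péché (2011) and Ledoit and Wolf (2012). See Bun, Bouchaud and Potters (2017) and Lin and Pan (2024) for later developments.

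Let $S$ be the unbiased sample covariance matrix of $N$ observations in $\mathbb R^p$, let $n=N-1$, and put

$$\hat a_1=\frac{\operatorname{tr}S}{p},\qquad \hat a_2=\frac{n^2}{(n-1)(n+2)p}\Big\{\operatorname{tr}S^2-\frac{(\operatorname{tr}S)^2}{n}\Big\}.$$

Let $T$ be the positive part of the sphericity statistic $\hat a_2/\hat a_1^2-1$ of Srivastava (2005), with $T=0$ if $S=0$. Apart from this positive part,

$$\widehat\Sigma_T=\frac{nT}{nT+p}S+\frac{p}{nT+p}\hat a_1I \tag{1.1}$$

is the estimator of Kubokawa and Srivastava (2013). They showed that it minimizes a leading term of the risk within a class of random combinations of $S$ and $\hat a_1I$, for both normal and non-normal data.

That result, like the optimality theory of nonlinear shrinkage, compares estimators which keep the eigenvectors of $S$. Under normality this restriction is supported by sufficiency and invariance. Without normality $S$ is not sufficient, and three questions arise.

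(I) Can $\widehat\Sigma_T$ be optimal among all estimators for a given non-normal distribution?

(II) If so, for which sample sizes, and how much is lost for the others?

(III) Does nonlinear shrinkage have such a property for a general population spectrum?

We answer them when $N\sim\alpha p$ and the data are an unknown, not necessarily symmetric, linear transform of i.i.d. variables with four moments. Theorem 3.2 answers (I) and (II). It gives a critical value of $\alpha$, which is always positive and is finite exactly for non-normal laws, and it gives the efficiency as $\alpha\to\infty$. Theorem 3.3 answers (III) affirmatively for small $\alpha$. The lower bounds rest on a comparison of the joint distributions of normal and non-normal data, stated in Section 2. The longer proofs are in Section 4.

The closest earlier work concerns a different problem, the denoising of a product of i.i.d. factors in additive normal noise. Semerjian (2024) conjectured that spectral estimators are optimal there for every law of the factors. Barbier, Camilli, Ko and Okajima (2024) disproved this at high signal-to-noise ratio for discrete factors, and predicted a transition from numerical and mean-field evidence.

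Our upper bound is related to independent component analysis. Chen and Bickel (2006) constructed efficient estimators for fixed $p$. Auddy and Yuan (2023) obtained optimal rates for sample sizes linear in $p$, under $8+\epsilon$ moments and nonzero kurtosis. Here we need the exact constant for every non-normal law with four moments. Our comparison theorem combines Lindeberg's replacement method with the conditioned second moment calculation for spiked Wishart matrices of Perry, Wein, Bandeira and Moitra (2018).

## 2 Risk of Shrinkage Estimators and a Comparison Theorem

We use the model

$$\mathbf x_j=\boldsymbol\mu+F\mathbf u_j,\quad j=1,\dots,N,\qquad \Sigma=FF^\top, \tag{2.1}$$

under the following conditions, which are assumed throughout.

(A1) The components of the $\mathbf u_j$ are i.i.d. from a fixed law $\nu$ with mean 0, variance 1 and finite fourth moment $K_4+3$.

(A2) $F$ is an unknown nonsingular $p\times p$ matrix.

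(A3) $N=\lfloor\alpha p\rfloor$ for a fixed $\alpha>0$, and $p\to\infty$.

As in Bai and Saranadasa (1996), $F$ need not be symmetric. Kubokawa and Srivastava (2013) take the symmetric root of $\Sigma$. Our lower bounds use the larger model.

Write $\|\cdot\|$ for the Euclidean or Frobenius norm, $a_i=\operatorname{tr}\Sigma^i/p$, and $R(\widehat\Sigma)=E\|\widehat\Sigma-\Sigma\|^2/p$. The standard normal law is $\gamma$, and "w.h.p." means with probability tending to one. An estimator is *bounded* if it is symmetric with operator norm bounded uniformly in $p$.

Two standard facts are used freely. First, $\operatorname{Var}(\mathbf u^\top B\mathbf u)\le C\|B\|^2$. Second, for $\alpha<1$ the extreme singular values of $(\mathbf u_1,\dots,\mathbf u_N)/\sqrt p$ converge to $1\pm\sqrt\alpha$, and the same holds with $N$ and $p$ exchanged (Bai and Yin, 1993).

Fix $\tau>0$ and $L>(\sqrt\tau+\sqrt{1+\tau})^2$, and define

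$$\Theta_p=\{(\boldsymbol\mu,F):a_1\le1,\ a_2/a_1^2-1\le\tau,\ \|\Sigma\|_{op}\le La_1\},\qquad \mathcal R_p(\alpha)=\inf_{\widehat\Sigma}\sup_{\Theta_p}R(\widehat\Sigma).$$

The infimum is over all estimators, which may depend on $\nu$. Let $\underline{\mathcal R}(\alpha)$ and $\overline{\mathcal R}(\alpha)$ be the lower and upper limits of $\mathcal R_p(\alpha)$.

**Lemma 2.1** *For every $\nu$, $\ \sup_{\Theta_p}R(\widehat\Sigma_T)\to\tau/(1+\alpha\tau)$.*

**Proof.** By scaling and passing to subsequences, suppose that $a_1=1$, that the spectral distribution of $\Sigma$ converges, and that $a_2\to1+t$ with $t\le\tau$. Second moment calculations give $\hat a_1\to1$ and $\operatorname{tr}(S\Sigma)/p\to1+t$ in $L^2$, and

$$E\|S-\Sigma\|^2/p=a_1^2p/n+O(1/n). \tag{2.2}$$

The limiting spectral distribution of $S$ has second moment $1+t+1/\alpha$ (Silverstein, 1995). This number is therefore an asymptotic lower bound for $\operatorname{tr}S^2/p$ in probability. By (2.2) it is also the limit of the mean, so $\operatorname{tr}S^2/p$ converges to it in $L^1$.

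Hence $T\to t$ in probability, and the weight of $S$ tends to $w=\alpha t/(1+\alpha t)$. The loss converges in $L^1$ to $w^2(t+1/\alpha)-2wt+t=t/(1+\alpha t)$. This increases in $t$, and the laws $H_t$ defined below show that every $t<\tau$ occurs. □

Thus $\widehat\Sigma_T$ is *asymptotically minimax* at $\alpha$ precisely when $\underline{\mathcal R}(\alpha)=\tau/(1+\alpha\tau)$.

We next recall nonlinear shrinkage. Let $H$ be a law with compact support in $(0,\infty)$. A sequence of matrices $\Sigma$ is *of type $H$* if its spectral distribution converges to $H$ and its eigenvalues stay in a compact subset of $(0,\infty)$.

For $\alpha\ne1$, Ledoit and Péché (2011) show that there are a law $\rho$ and a function $\delta$, determined by $(H,\alpha)$, with the following property. Along every sequence of type $H$, and for every bounded continuous $f$,

$$\operatorname{tr}f(S)/p\to\int f\,d\rho,\qquad \operatorname{tr}[f(S)\Sigma]/p\to\int f\delta\,d\rho\quad\text{in probability}. \tag{2.3}$$

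The function $\delta$ lies between two positive constants. Their statement has symmetric $F$, twelve moments and no centering, but it extends to our setting. A rotation makes $F$ symmetric without changing these traces. Truncating $\nu$ at a large constant changes $S$ by an arbitrarily small multiple of $\sqrt p$ in Frobenius norm, and centering has rank one.

By (2.3), the infimum over bounded continuous $d$ of the limiting risk of $d(S)$ is

$$r(H,\alpha)=\int x^2\,dH-\int\delta^2\,d\rho .$$

For the lower bounds, set $\boldsymbol\mu=0$ and make $F$ random. Given $t>0$, put $q=\lceil p/t\rceil$. Let $\pi_t$ be the law of $F_0=W^{-1}$, where $W$ has density proportional to $|\det W|^q\exp(-q\|W\|^2/2)$. Both $qWW^\top$ and $qW^\top W$ are Wishart $\mathcal W_p(q+p,I)$.

Consequently the spectral distribution of $F_0F_0^\top$ converges to a law $H_t$ with mean 1 and variance $t$. Its extreme eigenvalues converge to $(\sqrt{1+t}\pm\sqrt t)^2$, and each moment of its operator norm is bounded for large $p$.

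For a positive diagonal $D$, let $\Pi(D,t)$ be the law of $F=OD^{1/2}F_0$, where $O$ is an independent Haar orthogonal matrix. This law is invariant under left and right orthogonal transformations, hence under transposition. It is therefore also the law of $F_0D^{1/2}O$. Note that $\Pi(I,t)=\pi_t$.

Let $X=(\mathbf x_1,\dots,\mathbf x_N)$, and let $P_\nu$ denote probability under the prior and (2.1). Consider the property

**(C)** If $c>0$ and $P_\gamma(X\in E_p)\le e^{-cp^2}$, then $P_\nu(X\in E_p)\to0$.

**Theorem 2.1** *(a) Under $\pi_t$, property (C) holds if $\alpha<1$ and*

$$(5+K_4^+)\,\alpha(\alpha+1/t)<3(1-\sqrt\alpha)^4,\qquad K_4^+=\max(K_4,0). \tag{2.4}$$

*(b) If $H$ is not a point mass, there is $\alpha_0(H,K_4)\in(0,1)$ with the following property. For $\alpha<\alpha_0$, $t>0$ and $D$ of type $H$, property (C) holds under $\Pi(D,t)$.*

The sets $E_p$ are arbitrary Borel sets, and $\nu$ may be discrete.

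## 3 Optimality Property of Ridge-type Estimators

Projecting an estimator onto $\{A:0\preceq A\preceq LI\}$ does not increase its loss on $\Theta_p$. For $t<\tau$ and $c<1$, the point $(0,\sqrt c\,F)$ belongs to $\Theta_p$ w.h.p. under $\pi_t$, and $a_2$ is uniformly integrable. Hence, if all bounded estimators have Bayes risk at least $b(t)-o(1)$ under $\pi_t$, then

$$\underline{\mathcal R}(\alpha)\ge\limsup_{t\uparrow\tau}b(t). \tag{3.1}$$

### 3.1 Case of normal distributions

Define the Fisher information by $J=\sup\{(\int f'd\nu)^2/\int f^2d\nu:f\in C_c^\infty\}$. It is finite exactly when $\nu$ has an absolutely continuous density whose location score $\varphi$ is square integrable, and then $J=E\varphi^2$ (Huber, 1981, Section 4.4). In that case $E\varphi=0$ and $Eu\varphi(u)=1$. Thus $J\ge1$, with equality only for $\nu=\gamma$.

**Lemma 3.1** *If $J<\infty$, every bounded estimator has Bayes risk under $\pi_t$ at least $t/\{1+\alpha t(1+J)/2\}-o(1)$.*

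Together with (3.1) and Lemma 2.1, this gives the expected answer in the normal case, where Haff (1980) derived linear shrinkage from an inverse Wishart prior.

**Theorem 3.1** *If $\nu=\gamma$, then $\widehat\Sigma_T$ is asymptotically minimax for every $\alpha$.*

Applying Lemma 3.1 to $d(S)$ with $\nu=\gamma$ also gives

$$r(H_t,\alpha)\ge t/(1+\alpha t). \tag{3.2}$$

### 3.2 Case of non-normal distributions

We need two more lemmas.

**Lemma 3.2** *Let $\alpha<1$. Take the prior $\Pi(D,t_p)$, with $t_p$ bounded and the eigenvalues of $D$ in a compact subset of $(0,\infty)$. Suppose that the spectral distribution of $\Sigma$ converges in probability to $H$, and that (C) holds at the ratio $\alpha+1/j$ for all large integers $j$. Then, for every bounded estimator and every $\epsilon>0$,*

$$P_\nu\{\|\widehat\Sigma-\Sigma\|^2/p\ge r(H,\alpha)-\epsilon\}\to1 .$$

**Lemma 3.3** *If $\nu\ne\gamma$, then $\limsup_{\alpha\to\infty}\alpha\overline{\mathcal R}(\alpha)\le2/(1+J)$, with $2/\infty=0$.*

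**Theorem 3.2** *Assume (A1)–(A3). There is $\alpha_c=\alpha_c(\nu,\tau,L)\in(0,\infty]$ with the following properties.*

*(i) $\widehat\Sigma_T$ is asymptotically minimax over $\Theta_p$ among all estimators for $\alpha<\alpha_c$, and is not for $\alpha>\alpha_c$.*

*(ii) Every $\alpha<1$ satisfying (2.4) with $t=\tau$ is smaller than $\alpha_c$.*

*(iii) $\alpha_c=\infty$ if and only if $\nu$ is normal.*

*(iv) As $\alpha\to\infty$, the ratios of $\underline{\mathcal R}(\alpha)$ and of $\overline{\mathcal R}(\alpha)$ to $\tau/(1+\alpha\tau)$ both tend to $2/(1+J)$.*

**Proof.** Let $\alpha'>\alpha$, and let $\widehat\Sigma$ have maximal risk $b$ on the first $\lfloor\alpha p\rfloor$ observations. The sample covariance matrix $S'$ of the remaining observations is unbiased and independent of $\widehat\Sigma$. By (2.2), the maximal risk of $(1-w)\widehat\Sigma+wS'$ is at most

$$(1-w)^2b+w^2/(\alpha'-\alpha)+o(1).$$

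Minimizing over $w$ shows that $1/\underline{\mathcal R}(\alpha)-\alpha$ is nondecreasing. By Lemma 2.1 it is at least $1/\tau$, with equality exactly when $\widehat\Sigma_T$ is asymptotically minimax. Let $\alpha_c$ be the supremum of the ratios at which equality holds. This gives (i).

If (2.4) holds at $(\alpha,\tau)$, it holds at all nearby points. Theorem 2.1(a), Lemma 3.2, (3.2) and (3.1) then give minimaxity at $\alpha$ and at slightly larger ratios. This proves (ii) and $\alpha_c>0$.

Lemmas 3.1 and 3.3, with (3.1) and Theorem 3.1, give (iv). Since $J>1$ for $\nu\ne\gamma$, assertion (iii) follows. □

**Theorem 3.3** *Assume (A1)–(A3). Let $H$ have compact support in $(0,\infty)$ and not be a point mass, and let $\alpha<\alpha_0(H,K_4)$. For every sequence of estimators, even one that knows $\nu$, $H$ and $\boldsymbol\mu$, there is a sequence $F_p$ with $F_pF_p^\top$ of type $H$ along which*

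$$\liminf_{p\to\infty}R(\widehat\Sigma)\ge r(H,\alpha).$$

**Proof.** Take $D$ of type $H$. For fixed $t$, a positive integer $l$ and a large integer $j$, Theorem 2.1(b) at the ratio $\alpha+1/j$ gives

$$\sup\{P_\nu(X\in E):P_\gamma(X\in E)\le e^{-p^2/l}\}\to0 .$$

If $t_p\to0$ slowly enough, this remains true under $\Pi(D,t_p)$ for every $l$ and every large $j$. The eigenvalues of $F_0F_0^\top$ then tend uniformly to 1 in probability, so the spectral distribution of $\Sigma$ tends to $H$.

Project the estimator onto $\{A:0\preceq A\preceq2\|D\|_{op}I\}$, and apply Lemma 3.2 with $\epsilon$ decreasing slowly to zero. With prior probability tending to one, $F$ has the required spectrum and has risk at least $r(H,\alpha)-o(1)$. Choose $F_p$ in this set. □

**Example 3.1** Let $\nu$ be uniform on $\{-1,1\}$ and let $\tau=1$. By (2.4), $\alpha_c>0.1$.

Now let $\alpha>1$. The rows of $X$ and the vector $\mathbf 1$ span the same space as $\mathbf 1$ and the rows of $(\mathbf u_1,\dots,\mathbf u_N)$. These last $p+1$ vectors are linearly independent w.h.p. Odlyzko (1988) proved that, w.h.p., the span of at most $N-10N/\log N$ random sign vectors in $\mathbb R^N$ contains no sign vectors except those and their negatives. Multiplying the columns by random signs makes his theorem applicable here.

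Hence $\Sigma$ can be recovered exactly w.h.p., and $\overline{\mathcal R}(\alpha)=0$. Therefore $0.1<\alpha_c\le1$.

## 4 Proofs

**[1] Reduction of Theorem 2.1 to a coupling.** Write $F=F_0D^{1/2}O$ and $U=(\mathbf u_1,\dots,\mathbf u_N)$. Put

$$M=U^\top O^\top DOU/p,\qquad k=q+N,\qquad Y=M^{-1/2}Z,$$

where $Z$ is an independent $N\times k$ standard normal matrix. Set $Y=0$ if $M$ is singular. Since $\alpha<1$, the event $\mathcal A=\{C_0^{-1}I\preceq M\preceq C_0I\}$ holds w.h.p. for some constant $C_0$.

Given a nonsingular $M$, the matrix $(X^\top X)^{-1}$ is distributed as $YY^\top/(pq)$ (Muirhead, 1982, Theorem 3.2.11). Given $M$ and $X^\top X$, the matrix $X$ is uniform on its orbit under left orthogonal transformations. Hence there is a function $0\le\chi\le1$, not depending on $\nu$, such that

$$P(X\in E_p\mid M)=E[\chi(Y)\mid M]\quad\text{on }\mathcal A.$$

We claim that (C) follows if the versions of $Y$ under the two laws can be coupled so that

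$$\|Y^\nu-Y^\gamma\|=o_p(p). \tag{4.1}$$

For small $\sigma>0$, let $g(y)=E\chi(y+\sigma Z)$ and $h=\sigma\sqrt{-2\log g}$. The cases $g\equiv0$ and $g\equiv1$ are trivial. Let $Q$ have density $\chi(y+\sigma z)/g(y)$ relative to the law of $Z$. Its relative entropy is at most $-\log g(y)$, so

$$\sigma^2\|\nabla\log g\|^2=\|E_QZ\|^2\le-2\log g .$$

Thus $h$ is 1-Lipschitz.

On $\mathcal A$ put $Y'=(M^{-1}-\sigma^2I)^{1/2}Z$. Then $P(X\in E_p\mid M)=E[g(Y')\mid M]$, and $\|Y-Y'\|\le C\sigma^2p$ w.h.p. Under $P_\gamma$, Markov's inequality gives $g(Y')\le e^{-cp^2/2}$ w.h.p., that is, $h(Y')\ge\sigma\sqrt c\,p$. By (4.1), under $P_\nu$ we have w.h.p.

$$h(Y')\ge\{\sigma\sqrt c-2C\sigma^2-o_p(1)\}\,p .$$

Fix $\sigma<\sqrt c/(4C)$. Then $g(Y')\to0$ in probability under $P_\nu$, which proves (C).

**[2] Proof of Theorem 2.1(a).** Here $M=U^\top U/p$. By Kantorovich duality for the metric $\min(\|\cdot\|,p)$, it suffices to show

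$$Eh(Y^\nu)-Eh(Y^\gamma)=o(p)$$

uniformly over 1-Lipschitz functions $h$ with values in $[0,p]$.

Truncate both $\nu$ and $\gamma$ at $\log p$ and restandardize. This changes $U$ by $o_p(p)$ in Frobenius norm. It therefore changes $M$ and $M^{-1/2}$ by $o_p(\sqrt p)$, and $Y$ by $o_p(p)$. We may thus assume that all entries are bounded by $2\log p$. With $\kappa=3+K_4^+$, every unit linear form in the entries has fourth moment at most $\kappa+o(1)$.

Replace the $p$ rows of $U$ one at a time. We show that each replacement changes $Eh(Y)$ by $o(1)$, uniformly in the row and in $h$. Let $U_-$ consist of the other rows, and put $B=(U_-^\top U_-/p)^{-1}$. Fix $\lambda>1$ close to 1, and put $b=\lambda(1-\sqrt\alpha)^{-2}$. With probability $1-O(p^{-2})$,

$$I/4\preceq B\preceq bI. \tag{4.2}$$

To verify this, we use the spectrum universality theorem of Brailovskaya and van Handel (2024). Let a symmetric $d\times d$ matrix have independent entries, up to symmetry, with variances at most 1 and centered parts bounded by $K$. With probability at least $1-de^{-s}$, its spectrum is within Hausdorff distance $C\{s^{1/2}+(Kd)^{1/3}s^{2/3}+Ks\}$ of that of the normal matrix with the same means and variances. Apply this with $s=\log^2p$ to

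$$\begin{pmatrix}\sqrt p\,I&U_-\\U_-^\top&-\sqrt p\,I\end{pmatrix}.$$

Its negative eigenvalues are $-(p+s_i^2)^{1/2}$, where the $s_i$ are the singular values of $U_-$. The usual tail bounds for singular values of normal matrices now give (4.2).

Fix $B$ satisfying (4.2), and let $v\in\mathbb R^N$ be the row being replaced. Talagrand's concentration inequality for convex Lipschitz functions shows that, under either law,

$$\mathcal G=\{v:\|v\|^2\le\lambda N,\ \|v\|_4^4\le\lambda\kappa N,\ \|Bv\|_4^4\le\lambda\kappa b^4N\}$$

has probability $1-O(p^{-2})$. Since $0\le h\le p$, discarding the complement of (4.2) and conditioning on $v\in\mathcal G$ cost $O(1/p)$.

By the Sherman–Morrison formula,

$$M^{-1}=B^{1/2}(I-ww^\top)B^{1/2},\qquad w=B^{1/2}v/(p+v^\top Bv)^{1/2}.$$

Let $\ell_v(Z)$ be the likelihood ratio of $k$ independent $\mathcal N(0,I-ww^\top)$ vectors against standard normal vectors. Let $\bar\ell_\nu$ and $\bar\ell_\gamma$ be its averages over the two conditioned laws of $v$. Both have mean one, and the Gaussian Poincaré inequality gives $\operatorname{Var}h(B^{1/2}Z)\le b$. Hence the effect of the replacement satisfies

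$$\big|E[h(B^{1/2}Z)(\bar\ell_\nu-\bar\ell_\gamma)]\big|\le\{b\,E(\bar\ell_\nu-\bar\ell_\gamma)^2\}^{1/2}. \tag{4.3}$$

For two rows $v,v'$, put $s=v^\top Bv'$. A normal integral gives

$$\mathcal K(v,v'):=E\ell_v\ell_{v'}=\Big\{1-\frac{s^2}{(p+v^\top Bv)(p+v'^\top Bv')}\Big\}^{-k/2}\le\exp\frac{ks^2}{2p^2}, \tag{4.4}$$

where the inequality uses $s^2\le(v^\top Bv)(v'^\top Bv')$. Therefore

$$E(\bar\ell_\nu-\bar\ell_\gamma)^2=E_{\nu\nu}\mathcal K-2E_{\nu\gamma}\mathcal K+E_{\gamma\gamma}\mathcal K,$$

with $v,v'$ independent. We show that the three expectations have the same limit.

Take any sequence of matrices satisfying (4.2) for which $\operatorname{tr}B^i/p\to b_i$, $i=1,2$. Under either law, $v^\top Bv/p\to b_1$ and $\|Bv'\|^2/p\to b_2$ in probability. Lyapunov's theorem, applied conditionally on $v'\in\mathcal G$, gives $s/\sqrt p\Rightarrow\mathcal N(0,b_2)$. Thus $\mathcal K$ has the same limiting distribution in all three cases.

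It remains to prove uniform integrability. We use the elementary inequality $e^{x-x^2/6}\le1+x+x^2/3$, as in Delyon (2009). For fixed $z=Bv'$ and unconditioned $v$, it gives

$$E\exp\Big\{\theta\sum_iz_iv_i-\frac{\theta^2}6\sum_iz_i^2(v_i^2+2)\Big\}\le1 .$$

For $v,v'\in\mathcal G$, the Cauchy–Schwarz inequality gives $\sum_iz_i^2(v_i^2+2)\le\lambda(\kappa+2)b^2N=:3V$. Hence, under the conditioned laws, $Ee^{\theta s}\le2e^{\theta^2V/2}$. Integrating over a normal $\theta$ and using (4.4),

$$E\mathcal K^\lambda\le2(1-\lambda kV/p^2)^{-1/2},\qquad \frac{\lambda kV}{p^2}\to\frac{\lambda^4(\kappa+2)\alpha(\alpha+1/t)}{3(1-\sqrt\alpha)^4}.$$

By (2.4), this limit is below one for $\lambda$ close to 1. So (4.3) tends to zero, uniformly by the subsequence argument. Summing over the rows proves (4.1).

**[3] Proof of Theorem 2.1(b).** Rescale $H$ to have mean 1, and write its variance as $2t_0>0$. Put $M_0=U^\top U/p$. Then $M$ is distributed as $M_0^{1/2}BM_0^{1/2}$, where $B$ is now the upper left $N\times N$ block of $O^\top DO$. We shall extract an inverse Wishart factor from $B$.

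Write $\mathcal S$ and $\mathsf R$ for Voiculescu's transforms (Nica and Speicher, 2006). The maps $z\mathcal S(z)$ and $z\mathsf R(z)$ are inverse to each other. The limiting spectral law of $B$ has $\mathcal S$-transform $\mathcal S_H(\alpha z)$, and $H_t$ has $\mathcal S$-transform $1-tz$. We claim that, for small $\alpha$,

$$\mathcal S_H(\alpha z)/(1-\alpha t_0z)\ \text{ is the }\mathcal S\text{-transform of a law }H'\text{ on }[1/2,3/2]. \tag{4.5}$$

The argument follows the superconvergence idea of Bercovici and Voiculescu (1995). Let $\tilde{\mathsf R}(z)=1+t_0z+O(z^2)$ be the analytic germ corresponding to $\mathcal S_H(z)/(1-t_0z)$. Put $s^2=\alpha t_0$ and $\mathsf R(z)=\{\tilde{\mathsf R}(\alpha z/s)-1\}/s$. For small $\alpha$ we have $|\mathsf R'-1|<1/2$ on $|z|\le2$. Also $\mathsf R(0)=0$, and $\mathsf R$ is real on the real axis.

The function $1/z+\mathsf R(z)$ has nonpositive imaginary part on the boundary of the half-disc $\{|z|<2,\operatorname{Im}z<0\}$, away from its pole. So the number of solutions of $1/z+\mathsf R(z)=\zeta$ in this half-disc is constant for $\operatorname{Im}\zeta>0$. It is one for large $|\zeta|$. The solution is thus analytic, lies in the lower half-plane and is asymptotic to $1/\zeta$. Hence it is the Cauchy transform of a random variable $\xi$.

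By Rouché's theorem on $|z|=1$, the solution extends analytically to $|\zeta|>3$ and is real for real $\zeta$. Thus $|\xi|\le3$. The law of $1+s\xi$ has $\mathsf R$-transform $\tilde{\mathsf R}(\alpha z)$, which proves (4.5).

Choose $\alpha_0$ so that (4.5) holds, and (2.4) holds with $t=t_0$, for all $\alpha<\alpha_0$. Put $q_0=\lceil p/t_0\rceil$. Let $Z_0$ be an $N\times(q_0+N)$ standard normal matrix, and put $B_0=q_0(Z_0Z_0^\top)^{-1}$. Its limiting spectral law is $H_{\alpha t_0}$. Let $B_1$ be independent and orthogonally invariant, with spectrum in $[1/2,3/2]$ and limiting spectral law $H'$.

By asymptotic freeness and (4.5), $\tilde B=B_0^{1/2}B_1B_0^{1/2}$ has the same limiting spectral law as $B$. Both matrices are orthogonally invariant and bounded w.h.p. They can therefore be coupled, independently of $U$, so that $\|B-\tilde B\|=o_p(\sqrt p)$.

Put $Y_0=M_0^{-1/2}Z_0$. Since $M_0^{1/2}B_0M_0^{1/2}=q_0(Y_0Y_0^\top)^{-1}$, polar decomposition and the invariance of $B_1$ give

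$$M_0^{1/2}\tilde BM_0^{1/2}\overset d=q_0(Y_0Y_0^\top)^{-1/2}B_1(Y_0Y_0^\top)^{-1/2}.$$

By [2], $Y_0$ satisfies (4.1). Its singular values are all of order $\sqrt p$ w.h.p. Combining the couplings gives $\|M^\nu-M^\gamma\|=o_p(\sqrt p)$. Using the same $Z$ under both laws now gives (4.1) for every fixed $t$. □

**[4] Proof of Lemma 3.1.** This is a van Trees argument (Gill and Levit, 1995). Let $\mathbf f_i$ be the columns of $F=W^{-1}$, and put $Q=F^\top F$ and $\Delta=\widehat\Sigma-\Sigma$.

For $i\ne j$, the flow $W\mapsto(I+s\mathbf e_i\mathbf e_j^\top)W$ preserves Lebesgue measure and $\det W$. With $X$ fixed, the logarithmic derivative of the joint density along this flow is $-(qWW^\top+\Phi)_{ij}$. Here $\Phi=\varphi(U)U^\top$, with $\varphi$ applied entrywise. The derivative of $\mathbf f_i^\top\Delta\mathbf f_j$ is

$$-\mathbf f_i^\top\Delta\mathbf f_i+Q_{ii}Q_{jj}+Q_{ij}^2.$$

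For large $p$ all terms are integrable. Integrating by parts and summing over $i\ne j$ gives

$$E\operatorname{tr}(\Delta\mathcal T)=E\sum_{i\ne j}(Q_{ii}Q_{jj}+Q_{ij}^2)=p^2\{1+o(1)\}, \tag{4.6}$$

where

$$\mathcal T=q(I-\Sigma)+F\Xi F^\top-\Sigma-F\Lambda F^\top.$$

Here $\Xi$ is the off-diagonal part of $(\Phi+\Phi^\top)/2$, and $\Lambda=\operatorname{diag}(qWW^\top)-(q+p)I$.

The diagonal entries of $qWW^\top$ are $\chi^2_{q+p}$, so $E\|\Sigma+F\Lambda F^\top\|^2=O(p^2)$. The entries of $\Xi$ above the diagonal are independent of $F$, centered and uncorrelated, with variance $N(1+J)/2$. Therefore

$$E\|\mathcal T\|^2=p^3\{1/t+\alpha(1+J)/2+o(1)\}.$$

The Cauchy–Schwarz inequality in (4.6) proves the lemma. □

**[5] Proof of Lemma 3.2.** Put $A_0=XX^\top/p$. Choose continuous functions $d_p$, bounded between two positive constants, that approach $\delta$ in $L^2(\rho)$ sufficiently slowly. By (2.3), the statistic $\Sigma_\circ=d_p(XX^\top/N)$ then satisfies, in $P_\nu$-probability,

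$$\frac{\|\Sigma_\circ-\Sigma\|^2}p\to r(H,\alpha),\qquad\frac{\operatorname{tr}\Sigma_\circ^{-1}\Sigma}p\to1,\qquad\frac{\operatorname{tr}[(A_0+zI)^{-1}(\Sigma-\Sigma_\circ)]}p\to0 \tag{4.7}$$

for every rational $z>0$. We may work on the high-probability event that the spectrum of $\Sigma$ is in a fixed compact subset of $(0,\infty)$.

Let $\beta=1/j$ and $m=\lfloor(\alpha+\beta)p\rfloor-N$. Let $X_1$ consist of $m$ further observations from (2.1). Let $X_2$ consist of $m$ independent $\mathcal N(0,\Sigma_\circ)$ vectors, given $(F,X)$. Put $A_i=A_0+X_iX_i^\top/p$ for $i=1,2$.

We first compare the spectra of $A_1$ and $A_2$. Let $m\xi_i(x)$ be the number of eigenvalues of $A_i$ exceeding $x$, minus the corresponding number for $A_0$. By interlacing, $0\le\xi_i\le1$. These functions are supported w.h.p. in an interval $[0,C]$ not depending on $\beta$. Moreover,

$$\int\frac{\xi_i(x)}{x+z}\,dx=\frac1m\log\det\{I+X_i^\top(A_0+zI)^{-1}X_i/p\}.$$

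Given $(F,X)$, the entries of $X_i^\top(A_0+zI)^{-1}X_i/p$ have variance $O(1/p)$, and its mean is $\theta_iI$. By (4.7), $\theta_1-\theta_2\to0$ in probability. The integral therefore differs from $\log(1+\theta_i)$ by at most $C_z\sqrt\beta$ in conditional mean.

The functions $1/(x+z)$ span a dense subspace of $L^1[0,C]$, and the indicators of the intervals $(y,C]$ form a compact subset of that space. Consequently, given $\epsilon>0$, for small $\beta$ and large $p$ we have with probability at least $1-\epsilon$

$$\sup_{y\ge0}|\operatorname{tr}(A_1-yI)_+-\operatorname{tr}(A_2-yI)_+|=m\sup_{y\ge0}\Big|\int_y^\infty(\xi_1-\xi_2)\Big|\le\epsilon m .$$

The sum of the $l$ largest eigenvalues of $A\succeq0$ is $\min_{y\ge0}\{ly+\operatorname{tr}(A-yI)_+\}$. Hence all such sums for $A_1$ and $A_2$ differ by at most $\epsilon m$.

Next let $f(\cdot\mid X)$ be the conditional density of $m$ further observations under $P_\gamma$. Integrating out the Wishart matrix gives $\log f(X_i\mid X)=\Psi(A_i)+c(X)$, where

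$$\Psi(A)=\log\int\det(qODO^\top+pA)^{-(q+p+N+m)/2}\,dO .$$

This is a symmetric convex function of the eigenvalues of $A$. Its partial derivatives are bounded by $Cp$, because $p/q$ is bounded. By symmetry and convexity, they are ordered in the same way as the eigenvalues. Summation by parts along the segment joining the two ordered spectra gives, with probability at least $1-\epsilon$,

$$|\log f(X_1\mid X)-\log f(X_2\mid X)|\le C\epsilon mp. \tag{4.8}$$

Finally put $\Delta=\widehat\Sigma-\Sigma_\circ$ and $\Gamma^{-1}=\Sigma_\circ^{-1}-\sqrt\epsilon\,\Delta$. For small $\epsilon$, $\Gamma$ is a positive definite function of $X$. Let $\phi_\Gamma$ be the density of $m$ independent $\mathcal N(0,\Gamma)$ vectors. By Markov's inequality, the event

$$\log\phi_\Gamma(X_1)>\log f(X_1\mid X)+\epsilon mp$$

has $P_\gamma$-probability at most $e^{-\epsilon mp}$. By (C), its $P_\nu$-probability tends to zero. Markov's inequality also gives $\log f(X_2\mid X)\le\log\phi_{\Sigma_\circ}(X_2)+p$ w.h.p. Combining these with (4.8), with probability at least $1-\epsilon-o(1)$,

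$$\log\phi_\Gamma(X_1)\le\log\phi_{\Sigma_\circ}(X_2)+C\epsilon mp .$$

The quadratic forms on both sides concentrate at their conditional means. Using (4.7), we obtain

$$\log\det(I-\sqrt\epsilon\,\Sigma_\circ\Delta)+\sqrt\epsilon\operatorname{tr}\Delta\Sigma\le C\epsilon p+o_p(p).$$

Expanding the logarithm gives $\operatorname{tr}\Delta(\Sigma-\Sigma_\circ)\le C\sqrt\epsilon\,p+o_p(p)$. The lemma follows because $\epsilon$ is arbitrary and

$$\|\widehat\Sigma-\Sigma\|^2\ge\|\Sigma_\circ-\Sigma\|^2-2\operatorname{tr}\Delta(\Sigma-\Sigma_\circ).\qquad\square$$

**[6] Construction of the estimator in Lemma 3.3.** Fix $J'\in(1,J)$. Choose $f\in C_c^\infty$ with $Ef'(u)=1$ and $Ef(u)^2\le1/J'$, where $u\sim\nu$. Put $b=Euf(u)$, so that $|b|<1$, and

$$g(x)=\{x-f(x)+Ef(u)\}/(1-b).$$

Then $g'$ and $g''$ are bounded, $Eg=Eg'=0$ and $Eug(u)=1$. Also

$$\omega:=Eg^2-1\le\frac{1/J'-b^2}{(1-b)^2}\le\frac1{J'-1}.$$

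From now on $\alpha$ is large and $\varepsilon=\alpha^{-1/3}$. Constants depend only on $\nu$, $f$ and $L$. Let $\mathbb P_1$ denote averaging over the first $N_1=\lfloor\alpha^{3/4}p\rfloor$ observations. Call a sample of $N_1$ vectors $\mathbf z$ *regular* if

$$\|\mathbb P_1\mathbf z\mathbf z^\top-I\|_{op}\le\varepsilon,\qquad\max_i|\mathbb P_1z_i^2-1|\le\varepsilon^2,$$

and, for $\mathcal H=\mathbb R^p$ and every closed half-space $\mathcal H$,

$$\big\|\mathbb P_1[1_{\mathcal H}(\mathbf z)(1,\mathbf z^\top)]-E[1_{\mathcal H}(\mathbf u)(1,\mathbf u^\top)]\big\|\le\varepsilon. \tag{4.9}$$

The sample of $\mathbf u$'s is regular w.h.p. The first condition follows from the Bai–Yin theorem. For the second, each coordinate fails with probability $o(1/N_1)$, since $u^2$ has finite variance.

For (4.9), apply symmetrization in probability (Pollard, 1984, Section II.3) and condition on a sample satisfying the first condition. Half-spaces induce at most $\{eN_1/(p+1)\}^{p+1}$ subsets of the sample. The unit sphere of $\mathbb R^{p+1}$ has a $1/2$-net of size at most $5^{p+1}$. Hoeffding's inequality thus bounds the failure probability by $\exp(Cp\log\alpha-cN_1\varepsilon^2)+o(1)$. This tends to zero for large $\alpha$.

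Choose measurably an affine map $\mathbf x\mapsto\mathbf y$ that makes the first sample regular. If there is none, estimate $\Sigma$ by zero. Divide the remaining observations into two groups of equal size $N_2$, dropping one if necessary.

In group $l$, let $S_l$ be the unbiased sample covariance matrix of $\mathbf x$. Let $\widehat F_l$ be the unbiased sample cross-covariance matrix of $\mathbf x$ and $g(\mathbf y)$, with $g$ applied coordinatewise. With $\theta=-1/(1+2\omega)$, define

$$\widetilde\Sigma=\frac{1-\theta}2(S_1+S_2)+\frac\theta2\big(\widehat F_1\widehat F_2^\top+\widehat F_2\widehat F_1^\top\big). \tag{4.10}$$

The estimator is the projection of $\widetilde\Sigma$ onto $\{A:0\preceq A\preceq LI\}$. Irregular samples of $\mathbf u$'s contribute $o(1)$ to its risk. We therefore condition on a regular first sample.

**[7] Accuracy of the affine map.** Write $\mathbf y=A\mathbf u+\mathbf c$. Comparing the means and covariances of the two regular samples gives

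$$\|\mathbf c\|+\|AA^\top-I\|_{op}\le C\varepsilon.$$

Let $\mathbf w$ be row $i$ of $A$. The set $\{y_i\le s\}$ is a half-space in both $\mathbf y$ and $\mathbf u$. By (4.9), the law of $\mathbf w^\top\mathbf u+c_i$ is within Kolmogorov distance $2\varepsilon$ of $\nu$, and

$$\big\|AE[1(y_i\le s)\mathbf u]-E[1(u_i\le s)\mathbf u]\big\|\le C\varepsilon .$$

Integrate this against $f'(s)$, add the linear part of $g$, and multiply by $A^\top$. The result is

$$\|E[g(y_i)\mathbf u]-\mathbf w\|\le C\varepsilon. \tag{4.11}$$

As $\varepsilon\to0$, the vector $\mathbf w$ approaches a signed coordinate vector, uniformly in $p$. We prove this by Pólya's iteration argument. Otherwise there would be unit vectors with $\max_k|w_k|\le1-\eta$ for which the law of $\mathbf w^\top\mathbf u$ tends to $\nu$. The convergence also holds in the quadratic Wasserstein metric, since the variances agree.

On centered laws, the map taking the law of $u$ to that of $\mathbf w^\top\mathbf u$ does not increase this metric. Hence its $l$th iterate at $\nu$ also tends to $\nu$, for each fixed $l$. This iterate is the law of a unit linear form with coefficients at most $(1-\eta)^l$. The Berry–Esseen theorem then forces $\nu=\gamma$, a contradiction.

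The same limit shows that a negative sign is possible only if $\nu$ is symmetric. Distinct rows select distinct coordinates, because $AA^\top$ is close to $I$. We may therefore relabel $\mathbf u$ and the columns of $F$ by a signed permutation that preserves the law of $\mathbf u$. After this, $\mathbf w=\mathbf e_i+\mathbf d$, and $\zeta=\|\mathbf d\|+|c_i|$ tends to zero uniformly with $\varepsilon$.

Taylor expansion and $Eg'=0$ give

$$|E[g(y_i)u_k]|\le C(\zeta|d_k|+d_k^2)\quad(k\ne i),\qquad|E[g(y_i)u_i]-1|\le C(|d_i|+|c_i|+\zeta^2). \tag{4.12}$$

The sample variances of $y_i$ and $u_i$ are both $1+O(\varepsilon^2)$. The sample covariance matrix of $\mathbf u$ is $I+O(\varepsilon)$ in operator norm. It follows that $\|\mathbf w\|^2=1+O(\varepsilon^2+\varepsilon\zeta)$, and hence $|d_i|\le C(\varepsilon^2+\zeta^2)$.

Together with (4.11) and (4.12), this gives $\zeta\le C\varepsilon+C\zeta^2$. Thus $\zeta\le C\varepsilon$. Put $G=E[\mathbf u\,g(\mathbf y)^\top]$. Summing (4.12) over all entries and using $\|\mathbf c\|\le C\varepsilon$, we obtain for large $p$

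$$\|G-I\|^2\le Cp\varepsilon^4. \tag{4.13}$$

**[8] Evaluation of the risk.** Put $\bar{\mathbf g}=g(\mathbf y)-Eg(\mathbf y)$ and $h=\mathbf b^\top\bar{\mathbf g}$ for a unit vector $\mathbf b$. Apply the Efron–Stein inequality, comparing $u_k$ with zero. Taylor's formula and the finite fourth moment give

$$Eh^2\le C\sum_k\{E(\partial_kh)^2+\sup(\partial_k^2h)^2\}\le C.$$

For the last step, $\|\nabla h\|\le C\|A\|_{op}$ and $|\partial_k^2h|\le C\sum_i|b_i|A_{ik}^2$, and the matrix $(A_{ik}^2)$ has bounded row and column sums. In particular $\|G\|_{op}\le C$.

We also have $h^2\le C(\|\mathbf u\|^2+p)$ and $\operatorname{Var}\|\mathbf u\|^2\le Cp$. Splitting according to whether $\|\mathbf u\|^2\le2p$ gives $E\|\mathbf u\|^2h^2\le Cp$.

Write $\widehat F_l=F(G+\mathcal E_l)$. Then

$$\mathcal E_l=\frac1{N_2}\sum_j(\mathbf u_j\bar{\mathbf g}_j^\top-G)-\frac1{N_2(N_2-1)}\sum_{j\ne j'}\mathbf u_j\bar{\mathbf g}_{j'}^\top .$$

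The preceding bounds imply $E\|\mathcal E_lK\|^2\le C\|K\|^2/\alpha$ for every fixed matrix $K$. By independence of the two groups, $E\|\mathcal E_1\mathcal E_2^\top\|^2\le Cp/\alpha^2$.

The second sum in $\mathcal E_l$ has mean squared norm $O(1)$, as does the corresponding term of $S_l$. Each coordinate of $\bar{\mathbf g}-g(\mathbf u)$ has $L^4$ norm at most $C\varepsilon$. Hence replacing $\bar{\mathbf g}$ by $g(\mathbf u)$ in the first sum, with the corresponding centering, costs at most $Cp\varepsilon^2/\alpha$ in mean square.

Substituting in (4.10) and using (4.13), we find

$$\widetilde\Sigma-\Sigma=F(\bar\Xi+\mathcal E)F^\top,\qquad E\|\mathcal E\|^2/p\le C(\varepsilon^4+\varepsilon^2/\alpha+\alpha^{-2})+o(1).$$

Here $\bar\Xi$ is the average of $2N_2$ independent centered copies of

$$(1-\theta)\mathbf u\mathbf u^\top+\theta\{\mathbf u\,g(\mathbf u)^\top+g(\mathbf u)\mathbf u^\top\}.$$

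The entries of this matrix on and above the diagonal are uncorrelated. The diagonal entries have bounded variance. The off-diagonal entries have variance

$$(1+\theta)^2+2\theta^2\omega=\frac{2\omega}{1+2\omega}\le\frac2{1+J'}.$$

Uniformly on $\Theta_p$, it follows that

$$E\|F\bar\Xi F^\top\|^2/p\le\frac{2}{1+J'}\,\frac{p}{2N_2}+O(1/p).$$

Now $2N_2/p\to\alpha-\alpha^{3/4}$, $\|F\|_{op}^2\le L$ and $\varepsilon^4=o(1/\alpha)$. Letting $p\to\infty$, then $\alpha\to\infty$, and finally $J'\uparrow J$ proves Lemma 3.3. □

## 5 Concluding Remarks

In the model (A1)–(A3), the limiting risk of $\widehat\Sigma_T$ does not depend on the distribution of the components, but its optimality does. Below the critical ratio, even complete knowledge of that distribution cannot lower the limiting minimax risk. Above it, the ridge-type estimator is no longer asymptotically minimax. By (2.3) and (3.2), neither is any fixed bounded continuous rule $d(S)$, for $\alpha\ne1$.

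Several questions remain open.

- We have not computed $\alpha_c$ or decided what happens at $\alpha=\alpha_c$. Condition (2.4) is only sufficient.
- For a general spectrum we proved optimality for small $\alpha$, but not the existence of a single threshold.
- The lower bounds use nonsymmetric $F$ and are not claimed for the symmetric-root submodel. The upper bounds apply to that submodel as well.
- The estimator (4.10) requires $\nu$ to be known and is based on an exhaustive search. The low-degree bounds of Auddy and Yuan (2023) suggest that its gain may not be available in polynomial time when $N$ is proportional to $p$.

## References

[1] Auddy, A., and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[2] Bai, Z.D., and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica*, **6**, 311–329.

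[3] Bai, Z.D., and Yin, Y.Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, **21**, 1275–1294.

[4] Barbier, J., Camilli, F., Ko, J., and Okajima, K. (2024). On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.

[5] Bercovici, H., and Voiculescu, D. (1995). Superconvergence to the central limit and failure of the Cramér theorem for free random variables. *Probab. Theory Related Fields*, **103**, 215–222.

[6] Brailovskaya, T., and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, **34**. arXiv:2201.05142.

[7] Bun, J., Bouchaud, J.-P., and Potters, M. (2017). Cleaning large correlation matrices: tools from random matrix theory. *Phys. Rep.*, **666**, 1–109.

[8] Chen, A., and Bickel, P.J. (2006). Efficient independent component analysis. *Ann. Statist.*, **34**, 2825–2855.

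[9] Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, **14**, 752–779.

[10] Fisher, T.J., and Sun, X. (2011). Improved Stein-type shrinkage estimators for the high-dimensional multivariate normal covariance matrix. *Comput. Statist. Data Anal.*, **55**, 1909–1918.

[11] Gill, R.D., and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

[12] Haff, L.R. (1980). Empirical Bayes estimation of the multivariate normal covariance matrix. *Ann. Statist.*, **8**, 586–597.

[13] Huber, P.J. (1981). *Robust Statistics*. Wiley.

[14] Kubokawa, T., and Srivastava, M.S. (2013). Optimal ridge-type estimators of covariance matrix in high dimension. Discussion Paper CIRJE-F-906, University of Tokyo.

[15] Ledoit, O., and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, **151**, 233–264.

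[16] Ledoit, O., and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.*, **88**, 365–411.

[17] Ledoit, O., and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.*, **40**, 1024–1060.

[18] Lin, Z., and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

[19] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

[20] Nica, A., and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

[21] Odlyzko, A.M. (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, **47**, 124–133.

[22] Perry, A., Wein, A.S., Bandeira, A.S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, **46**, 2416–2451.

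[23] Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer.

[24] Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *J. Stat. Phys.*, **191**, 139.

[25] Silverstein, J.W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.*, **55**, 331–339.

[26] Srivastava, M.S. (2005). Some tests concerning the covariance matrix in high dimensional data. *J. Japan Statist. Soc.*, **35**, 251–272.
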